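# Sharp Sup-norm Rates and Dimension Thresholds for the Heterogeneous Functional Model with Covariate-specific Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health studies record several curves per subject, and the effect of each curve may differ across latent subgroups. In the model of Sun, Zhao and Xue (2026), each of $p$ functional covariates has its own partition of the $n$ subjects. Their main theorem asserts sup-norm consistency for fixed $p$ and gives no rate. We determine the minimax sup-norm rate for the subgroup coefficient functions, allowing $p$ to diverge and the partitions to overlap arbitrarily. With at most $K\ge2$ subgroups per covariate, smoothness $s$, and a regular design of ill-posedness $a$, the rate is

$$\Big(\frac{p^{2K-1}\log n}{n}\Big)^{1/2}+\Big(\frac{p^{K}\log n}{n}\Big)^{s/(2s+2a+1)}.$$

A polynomial-time estimator attains it without knowing $s$ or the numbers of subgroups. Consistent estimation is possible exactly when $p^{2K-1}\log n=o(n)$, while the subgroups can be counted until $p^{2K-2}\log n$ reaches order $n$. We also show that the exact membership recovery asserted in the original theorem fails at a fixed noise level, and we restore it under a margin condition.

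## 1 Introduction

Wearable devices make it routine to collect curves, such as minute-level activity, from tens of thousands of people. Scalar-on-function regression links these curves to a health outcome. Its minimax theory is well developed when all subjects share one coefficient function (Hall and Horowitz, 2007; Johannes and Schenk, 2013). In a large cohort, however, a shared effect is hard to justify.

Several methods allow latent subgroups. Yao et al. (2011) fit a mixture of functional regressions. Sun et al. (2022) adapt the concave fusion penalty of Ma and Huang (2017) and show that an oracle estimator is a local minimizer. Sun, Zhao and Xue (2026), henceforth SZX, give each covariate its own partition, as Tang et al. (2021) did for scalar covariates with repeated measurements. Theorem 1 of SZX concerns Gaussian responses and fixed $p$. It states that a local minimizer of a fusion loss converges in sup-norm to every subject's coefficient functions and recovers every partition.

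Covariate-specific partitions raise a particular difficulty. There are up to $K^p$ joint membership patterns, so for $p\ge\log_2n$ no two subjects need share a regression function. The pre-clustering of SZX needs a group for each pattern. Mixture algorithms that are polynomial in the number of components (Cao et al., 2026) may likewise face exponentially many components. The closest results concern scalar random coefficients. Gao and Pesaran (2023) identify the marginal laws of $K$-valued coefficients from moments in fixed dimension, and Hermann and Holzmann (2021) estimate means and covariances in growing dimension. We know of no minimax rate or sharp dimension threshold for covariate-specific subgroups with one response per subject.

In this paper, we obtain both, and we improve on the theorem of SZX in four ways.

First, we replace consistency by the minimax sup-norm rate, with matching logarithms. Second, we let $p$ diverge, and locate two different thresholds, one for estimating the coefficient functions and one for counting the subgroups. Third, our guarantee concerns an explicit estimator that adapts to the smoothness and to each covariate's number of subgroups. Fourth, we correct the claim about individual memberships. It cannot hold at a fixed noise level, and we prove it, with the optimal rate, under a margin condition.

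Several of our tools are classical. Conditional moments in random coefficient regression go back to Beran and Hall (1992), and we invert them as in Lindsay (1989) and Lindsay and Basak (1993). The moment-matching hypotheses follow Wu and Yang (2020). The main new step in the lower bound shows that the unknown memberships of the other covariates hide moments as effectively as Gaussian noise of variance $p$. It builds on Fisher information inequalities of Lions and Toscani (1995) and Bobkov et al. (2014).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials at the end.

## 2 Methodology

In this section, we estimate certain moments of the coefficient functions and then recover the subgroup structure from them, one covariate at a time.

### 2.1 Heterogeneous Functional Gaussian Model

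We rescale time to $[0,1]$ and write $\langle f,g\rangle=\int_0^1fg$. For $p\le n$, the model is

$$Y_i=\alpha+\sum_{j=1}^p\langle X_{ij},\beta_{ij}\rangle+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The vectors $X_i=(X_{i1},\dots,X_{ip})$ are i.i.d. copies of $X=(X_1,\dots,X_p)$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the covariates.

Covariate $j$ has a nonrandom partition $\mathcal G_{j,1},\dots,\mathcal G_{j,K_j}$ of the subjects, with $\beta_{ij}=\theta_{jk}$ for $i\in\mathcal G_{j,k}$. Put $\pi_{jk}=|\mathcal G_{j,k}|/n$ and $\Theta_j=\{\theta_{j1},\dots,\theta_{jK_j}\}$. We know only a fixed upper bound $K\ge2$ on the $K_j$.

For $M$ a power of two, let $\mathcal S_M$ be the space of splines of degree $d$ on $M$ equal intervals, and let $P_M$ be the $L^2$ projection onto it. Let $\{B_l\}$ be its B-spline basis, normalized to sum to one, and let $\{\tilde B_l\}\subset\mathcal S_M$ be the dual basis. Thus $P_Mf=\sum_l\langle f,\tilde B_l\rangle B_l$. Set

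$$\Pi_0=P_1,\qquad \Pi_m=P_{2^m}-P_{2^{m-1}},\qquad \|h\|_{\pm a}^2=\sum_{m\ge0}2^{\pm2am}\|\Pi_mh\|_2^2 .$$

### 2.2 Estimation of Subgroup Moments

For $1\le r\le2K-1$, define

$$\mu_{j,r}(v,u)=\sum_{k=1}^{K_j}\pi_{jk}\langle\theta_{jk},v\rangle^{r-1}\langle\theta_{jk},u\rangle .$$

By a *polynomial* in $x=(x_1,\dots,x_p)$ we mean a polynomial in finitely many quantities $\langle x_j,h\rangle$ with $h\in L^2$. Let $\partial_{j,u}$ denote differentiation with respect to $x_j$ in direction $u$. The function $n^{-1}\sum_iE(Y_i^r\mid X_i=x)$ is a polynomial of degree at most $r$. Applying $\partial_{j,v}^{r-1}\partial_{j,u}/r!$ to it gives $\mu_{j,r}(v,u)$, whatever the other partitions are.

Suppose the covariates fall into known independent blocks, where a single block is allowed. Let $J=\lceil\frac13\log_2n\rceil$. For each block, let $\mathcal Q_r$ be the hyperbolic-cross space spanned by the constants and the products

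$$\prod_{h=1}^{r'}\langle x_{j_h},w_h\rangle,\qquad r'\le r,\quad w_h\in\operatorname{range}\Pi_{m_h},\quad m_1+\dots+m_{r'}\le J,$$

with all $j_h$ in the block.

Draw at random $N=\lceil16\log n\rceil$ disjoint folds of size $n_0=\lfloor n/N\rfloor$. In each fold, regress $Y_i^r$ on $\mathcal Q_r$ by least squares, obtaining $\hat q$. Using the block that contains $j$, define $\hat\mu_{j,r}(v,u)$ as the median over folds of $\partial_{j,v}^{r-1}\partial_{j,u}\hat q/r!$.

If the law of $X$ is known, we use one block and replace the empirical Gram matrix in the regression by its expectation.

### 2.3 Estimation of Subgroup Numbers and Coefficient Functions

The procedure uses a finite set $\mathcal V$ of splines and two constants $\tau$ and $\kappa$, all specified in Section 3.1. Fix $j$, and write $\hat\mu_r(v)=\hat\mu_{j,r}(v,v)$ and $\hat\mu_0(v)=1$.

**Step 1: number of subgroups.** Form the Hankel matrices $\hat H_k(v)=(\hat\mu_{h+h'}(v))_{0\le h,h'<k}$, and let

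$$\hat K_j=\max\Big\{k\le K:\ \max_{v\in\mathcal V}\lambda_{\min}(\hat H_k(v))\ge\tau\Big\}.$$

Let $\hat v$ attain the inner maximum at $k=\hat K_j$.

**Step 2: functional moments.** For $r\le\hat K_j$ and powers of two $M\le2n^{1/4}$, set

$$\hat g_{r,M}=\sum_l\hat\mu_{j,r}(\hat v,\tilde B_l)B_l,\qquad T_{r,M}=\kappa\Big\{M^{a+1/2}\Big(\frac{p^r\log n}{n}\Big)^{1/2}+\frac{M^{1/2}\log n}{n^{1/2}}\Big\}.$$

Following Lepskii (1991), let $\hat g_r=\hat g_{r,\hat M}$, where $\hat M$ is the least $M$ such that $\|\hat g_{r,M}-\hat g_{r,M'}\|_\infty\le4T_{r,M'}$ for all $M'\ge M$ in this range.

**Step 3: coefficient functions.** Let $\hat H=\hat H_{\hat K_j}(\hat v)$ and $\hat H^+=(\hat\mu_{h+h'+1}(\hat v))_{0\le h,h'<\hat K_j}$. Let $\hat t_1,\dots,\hat t_{\hat K_j}$ be the eigenvalues of $\hat H^{-1/2}\hat H^+\hat H^{-1/2}$. Write the Lagrange basis polynomials for these nodes as $\sum_{r=1}^{\hat K_j}\hat\ell_{kr}t^{r-1}$, and set

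$$\hat\pi_{jk}=\sum_r\hat\ell_{kr}\hat\mu_{r-1}(\hat v),\qquad \hat\theta_{jk}=\hat\pi_{jk}^{-1}\sum_r\hat\ell_{kr}\hat g_r. \tag{2}$$

Undefined quantities are set to zero. For fixed $K$, the cost is polynomial in $n$ and $p$.

## 3 Theory

### 3.1 Convergence Rates of the Proposed Method

We begin with notation and conditions. The Hölder norm $\|f\|_{C^s}$ is the maximum of the sup-norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constant of the last one. For a polynomial $q$, write $\|q\|_{L^m}=(E|q(X)|^m)^{1/m}$. The letters $c$ and $C$ denote positive constants independent of $n$ and $p$.

**(A1)** $\max_j\|X_j\|_2\le C_0$ almost surely.

**(A2)** $|\alpha|\le C_1$ and $\|\theta_{jk}\|_{C^s}\le C_1$, where $1\le s\le d$.

**(A3)** $K_j\le K$, $\pi_{jk}\ge\pi_0>0$, and $\|\theta_{jk}-\theta_{jk'}\|_2\ge\delta>0$ for $k\ne k'$.

**(A4)** For some $a>1/2$ and all $h_1,\dots,h_p\in L^2$,

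$$E\Big(\sum_j\langle X_j,h_j\rangle\Big)^2\le C_2\sum_j\|h_j\|_{-a}^2 .$$

Moreover, for $1\le r\le2K-1$, every polynomial $q$ of degree at most $r$, every $j$, and every $u\in\bigcup_M\mathcal S_M$,

$$\|q\|_{L^4}\le C_2\|q\|_{L^2},\qquad|\partial_{j,u}^rq|\le C_2\|u\|_a^r\|q\|_{L^2}.$$

**(A5)** Either the law of $X$ is known, or the covariates form known independent blocks of size at most $n^{1/(14K)}$.

**(A6)** $E\big(1+\sum_{j>\lceil p/2\rceil}\langle X_j,1\rangle^2\big)^{-2K}\le C_3p^{-2K}$.

Conditions (A1)–(A3) are uniform versions of (C1), (C2), (C5) and (C6) in SZX. Let $\mathcal F$ denote the class of parameters, including partitions, that satisfy (A2) and (A3).

Condition (A4) is additional. Some condition of this kind is unavoidable, since the design $X_j\equiv1$ reveals only the integrals of the coefficient functions. For $r=1$, (A4) says that the covariance eigenvalues decay like $l^{-2a}$. For larger $r$, it keeps the design away from low-degree algebraic surfaces. When $p$ diverges, its first inequality is intended for centered covariates. Section S4 verifies (A1), (A4) and (A6) for a family of bounded, possibly dependent designs.

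Condition (A5) is used only for upper bounds and (A6) only for lower bounds. Given (A1) and (A4), both hold when the covariates form known independent blocks of bounded size. In particular, **both are automatic for fixed $p$**.

To choose $\mathcal V$, take $M_0$ such that $\|f-P_{M_0}f\|_2\le\delta/4$ whenever $\|f\|_{C^1}\le C_1$, and put $L_0=\dim\mathcal S_{M_0}$. Let $\mathcal V$ consist of $(L_0-1)\binom K2+1$ unit vectors in $\mathcal S_{M_0}$, any $L_0$ of which are linearly independent. Take $\tau\in(0,1)$ sufficiently small and $\kappa$ sufficiently large. These choices do not depend on $s$ or on the $K_j$. Finally, define

$$\xi_n(k)=\Big(\frac{p^{2k-1}\log n}{n}\Big)^{1/2}+\Big(\frac{p^k\log n}{n}\Big)^{s/(2s+2a+1)} .$$

**Theorem 1.** *Assume (A1)–(A5) and $\sigma\le C_1$. There are constants $c,C$ with the following property. If $n$ is large and $p^{2K-2}\log n\le cn$, then, uniformly over $\mathcal F$, with probability at least $1-n^{-2}$:*

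*(i) $\hat K_j=K_j$ for all $j$;*

*(ii) for every $j$ with $\xi_n(K_j)\le c$, after relabeling,*

$$\max_{k\le K_j}\big\{\|\hat\theta_{jk}-\theta_{jk}\|_\infty+|\hat\pi_{jk}-\pi_{jk}|\big\}\le C\xi_n(K_j).$$

Each covariate is therefore estimated at a rate governed by its own number of subgroups. The theorem places no restriction on the intersections of subgroups belonging to different covariates.

### 3.2 Minimax Lower Bounds

In this subsection, we show that Theorem 1 is sharp, separately for each admissible design. Let $d_\infty$ be the Hausdorff distance induced by the sup-norm.

**Theorem 2.** *Assume (A1), (A4) and (A6). Fix $\sigma>0$, and let $\delta\le C_1/(8K)$ and $\pi_0\le4^{-K}$. There are constants $c,C$ such that, for large $n$, all estimators $\tilde\Theta_j$ and $\tilde K_j$ satisfy the following, even if they know $\alpha$, $\sigma$ and the law of $X$:*

*(i) $\displaystyle\sup_{\mathcal F}\Pr\Big[\max_jd_\infty(\tilde\Theta_j,\Theta_j)\ge c\min\{1,\xi_n(K)\}\Big]\ge\frac12$;*

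*(ii) if $p^{2K-2}\log n\ge Cn$, then $\displaystyle\sup_{\mathcal F}\Pr(\tilde K_j\ne K_j\text{ for some }j)\ge\frac12$.*

The two theorems together give our main conclusion.

**Corollary 3.** *Under the conditions of both theorems,*

$$\inf_{\tilde\Theta}\ \sup_{\mathcal F}\ E\min\Big\{1,\max_jd_\infty(\tilde\Theta_j,\Theta_j)\Big\}\asymp\min\{1,\xi_n(K)\}.$$

*In particular, uniformly consistent estimation is possible if and only if $p^{2K-1}\log n/n\to0$.*

For fixed $p$, the rate is $(\log n/n)^{s/(2s+2a+1)}$, and the proof shows that revealing the memberships would not improve it. As $p$ grows, the rate passes through several regimes. For example, take $K=2$, $s=2$, $a=1$, and write $n'=n/\log n$.

| Number of covariates | Minimax sup-norm error | Counting all subgroups |
|---|---|---|
| $p\le (n')^{3/13}$ | $(p^2/n')^{2/7}$ | possible |
| $(n')^{3/13}\le p\le (n')^{1/3}$ | $(p^3/n')^{1/2}$ | possible |
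| $(n')^{1/3}\le p\le c(n')^{1/2}$ | constant order | possible |
| $p\ge C(n')^{1/2}$ | constant order | impossible |

The hypotheses behind both thresholds use constant coefficient functions. The same obstructions therefore arise for scalar covariates.

### 3.3 Theory for Subgroup Identification

We now turn to individual memberships. For $p=1$, the loss in Theorem 1 of SZX is

$$\frac1n\sum_i(Y_i-\alpha-\langle X_i,\beta_i\rangle)^2+\phi\sum_i\|\beta_i''\|_2^2+\lambda\sum_{i\ne i'}\|\beta_i-\beta_{i'}\|_1, \tag{3}$$

minimized over $\alpha$ and splines $\beta_i$. Let $\Phi$ be the standard normal distribution function.

**Proposition 4.** *Let $p=1$ and assume (A1). Fix two subgroup coefficient functions $\theta_1,\theta_2$, put $\Delta=\langle X,\theta_1-\theta_2\rangle$, and let $n$ be large. Consider memberships in which both subgroups have size at least $n/3$.*

*(i) For every estimator of the partition, there are such memberships under which it is correct with probability at most $4\{1-E\Phi(-|\Delta|/(2\sigma))\}^n$.*

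*(ii) Suppose $\sigma>0$ is fixed and $\Pr(\Delta\ne0)>0$. There is $c>0$ such that, for any spline space and any $\phi,\lambda\ge0$, there are such memberships under which (3) has a local minimizer with $\max_i\|\hat\beta_i-\beta_i\|_\infty<c$ with probability at most $4e^{-cn}$.*

Thus the conclusion of Theorem 1 of SZX fails at a fixed noise level. Their remaining condition (C4) does not help. With B-splines normalized in $L^2$, it holds for $X\equiv1$, a design covered by the proposition. With B-splines summing to one, it is incompatible with their (C1) and (C3), because $\sum_l\langle X,B_l\rangle^2\le C_0^2/M$.

The conclusion can be restored when the noise is small relative to a margin. Let

$$\hat\alpha=\frac1n\sum_i\Big\{Y_i-\sum_{j,k}\hat\pi_{jk}\langle X_{ij},\hat\theta_{jk}\rangle\Big\}.$$

Assign subject $i$ the pattern $z=(z_1,\dots,z_p)$ that minimizes $|Y_i-\hat\alpha-\sum_j\langle X_{ij},\hat\theta_{jz_j}\rangle|$, and set $\hat\beta_{ij}=\hat\theta_{jz_j}$.

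**Corollary 5.** *Let $p$ be fixed and assume (A1)–(A4). Suppose that, for a constant $\Delta_0>0$ and all patterns $z\ne z'$, we have $|\sum_j\langle X_j,\theta_{jz_j}-\theta_{jz'_j}\rangle|\ge\Delta_0$ almost surely. If $\sigma=\sigma_n$ satisfies $\limsup8\sigma_n^2\log n<\Delta_0^2$, then, with probability tending to one, all $p$ partitions are recovered and*

$$\max_{i,j}\|\hat\beta_{ij}-\beta_{ij}\|_\infty\le C(\log n/n)^{s/(2s+2a+1)}.$$

The constant $8$ cannot be lowered in general. By Proposition 4(i), recovery fails if $|\Delta|\le\Delta_1$ and $\liminf8\sigma_n^2\log n>\Delta_1^2$. For the designs of Section S4 with a large constant mean curve and constant coefficient functions, $\Delta_1/\Delta_0$ can be arbitrarily close to one.

## 4 Discussion

We have determined how accurately covariate-specific subgroup effects can be learned from one Gaussian response per subject. Latent memberships leave the rate unchanged for fixed $p$, but they limit the number of covariates to $o\{(n/\log n)^{1/(2K-1)}\}$. Counting the subgroups remains possible well beyond that point. Exact assignment of individuals requires vanishing noise even for one covariate.

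Some questions remain open. If the design law is unknown and the covariates are arbitrarily dependent, our upper bound covers only $p\le n^{1/(14K)}$. The tuning uses $a$ and bounds on the constants in the conditions, and we have not studied its numerical performance. Binary responses require a different argument, because their conditional moments are not polynomials.

## Supplementary Materials

### S1 Proof of Theorem 1

We use two standard spline bounds, with constants depending only on $d$:

$$\|f-P_Mf\|_\infty\le CM^{-s}\|f\|_{C^s},\qquad\|\tilde B_l\|_2\le CM^{1/2}. \tag{S1}$$

The first combines the Jackson estimate for splines with the uniform boundedness of $P_M$ in sup-norm (Shadrin, 2001). The second holds because the eigenvalues of the B-spline Gram matrix are of order $1/M$. See DeVore and Lorentz (1993) for the Jackson estimate and the stability of B-splines.

For a linear form $L$, applying (A4) to $L^r$ gives $\|L\|_{L^{4r}}\le C\|L\|_{L^{2r}}$. Since $2r\le4(r-1)$ for $r\ge2$, induction yields

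$$\|L\|_{L^{8K-4}}\le C\|L\|_{L^2}. \tag{S2}$$

In particular, $\|Y_i\|_{L^{8K-4}}\le Cp^{1/2}$.

**Lemma S1.** *Fix $j$, $r\le2K-1$, $v\in\mathcal V$, and $u\in\mathcal S_M$ with $M\le2n^{1/4}$. For large $n$, with probability at least $1-Cn^{-5}$,*

$$|\hat\mu_{j,r}(v,u)-\mu_{j,r}(v,u)|\le C\Big\{\|u\|_a\Big(\frac{p^r\log n}{n}\Big)^{1/2}+\|u\|_2\frac{\log n}{n^{1/2}}\Big\}.$$

*Proof.* Condition on the folds and fix one of them, $I$. Let $\mathcal B$ be the block containing $j$, and put $\Lambda(q)=\partial_{j,v}^{r-1}\partial_{j,u}q/r!$. By (A4) and polarization,

$$|\Lambda(q)|\le C\|u\|_a\|q\|_{L^2},\qquad q\in\mathcal Q_r. \tag{S3}$$

We may therefore identify polynomials that agree almost surely.

*Approximation error.* Write $Y_i=L_i(X_i)+R_i$, where $L_i(x)=\sum_{j'\in\mathcal B}\langle x_{j'},\beta_{ij'}\rangle$. The remainder $R_i$ is independent of the covariates in $\mathcal B$. The average over $I$ of the conditional means of $Y_i^r$, given these covariates, is

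$$f=\frac1{n_0}\sum_{i\in I}\sum_{r'=0}^r\binom r{r'}(ER_i^{r-r'})L_i^{r'}.$$

Expand $L_i=\sum_mL_{im}$, where $L_{im}(x)=\sum_{j'\in\mathcal B}\langle x_{j'},\Pi_m\beta_{ij'}\rangle$. By (A4), (S1) and (S2),

$$\|L_{im}\|_{L^{2r}}\le Cp^{1/2}2^{-m(s+a)},\qquad|ER_i^{r-r'}|\le Cp^{(r-r')/2}.$$

Define $q_I\in\mathcal Q_r$ by retaining in $f$ only the products $L_{im_1}\cdots L_{im_{r'}}$ with $\sum_hm_h\le J$. Hölder's inequality and $s+a>3/2$ give

$$\|f-q_I\|_{L^2}\le Cp^{r/2}\sum_{m>J}(m+1)^{r-1}2^{-m(s+a)}\le Cp^{r/2}n^{-1/2}.$$

A product contributes to $\Lambda(f)$ only if $r'=r$ and $\sum_hm_h\le(r-1)\log_2M_0+\log_2M$. This bound is at most $J$ for large $n$, so every such product is retained. Hence

$$\Lambda(q_I)=\frac1{n_0}\sum_{i\in I}\langle\beta_{ij},v\rangle^{r-1}\langle\beta_{ij},u\rangle .$$

Let $q^*$ be the $L^2$ projection of $f$ onto $\mathcal Q_r$. Then $\|q^*-q_I\|_{L^2}\le\|f-q_I\|_{L^2}$, and (S3) gives

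$$|\Lambda(q^*)-\Lambda(q_I)|\le C\|u\|_ap^{r/2}n^{-1/2}. \tag{S4}$$

*Sampling error.* Suppose first that the law of $X$ is unknown. By (A5), the dimension $D$ of $\mathcal Q_r$ satisfies

$$D\le C|\mathcal B|^r(J+1)^r2^J\le Cn^{10/21}(\log n)^r,$$

so $D^2/n_0\to0$. Let $b(x)\in\mathbb R^D$ list an orthonormal basis of $\mathcal Q_r$, and put

$$\hat\Sigma=\frac1{n_0}\sum_{i\in I}b(X_i)b(X_i)^\top,\qquad Z=\frac1{n_0}\sum_{i\in I}b(X_i)\{Y_i^r-q^*(X_i)\}.$$

When $\hat\Sigma$ is invertible, $\hat q-q^*$ has coordinate vector $\hat\Sigma^{-1}Z$. The summands of $Z$ are independent, and $EZ=E[b(X)\{f(X)-q^*(X)\}]=0$. Moreover, $\|q^*\|_{L^4}\le C\|f\|_{L^2}\le Cp^{r/2}$. For unit vectors $w,w'$, the Cauchy–Schwarz inequality and (A4) therefore give

$$E(w^\top Z)^2\le Cp^r/n_0,\qquad E\{w'^\top(\hat\Sigma-\mathrm{Id})w\}^2\le C/n_0 .$$

Sum these bounds over coordinates and apply Markov's inequality. For fixed $w$, with probability at least $0.9$, we have $\|\hat\Sigma-\mathrm{Id}\|_{\rm op}\le1/2$ and

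$$|w^\top Z|\le C\Big(\frac{p^r}{n_0}\Big)^{1/2},\qquad|Z|\le C\Big(\frac{Dp^r}{n_0}\Big)^{1/2},\qquad|(\hat\Sigma-\mathrm{Id})w|\le C\Big(\frac D{n_0}\Big)^{1/2}.$$

On this event,

$$|w^\top\hat\Sigma^{-1}Z|\le|w^\top Z|+2|(\hat\Sigma-\mathrm{Id})w|\,|Z|\le C(p^r/n_0)^{1/2}.$$

Take $w$ proportional to the vector representing $\Lambda$. By (S3),

$$|\Lambda(\hat q)-\Lambda(q^*)|\le C\|u\|_a(p^r/n_0)^{1/2}\quad\text{with probability at least }0.9. \tag{S5}$$

If the law of $X$ is known, the coordinate vector of $\hat q-q^*$ is the centered average of $b(X_i)Y_i^r$. Then (S5) follows from Chebyshev's inequality, for any $D$.

*Combining the folds.* Given the folds, the events (S5) are independent. By Hoeffding's (1963) inequality, more than half of them hold except with probability $e^{-0.32N}\le n^{-5}$.

The same inequality holds for sampling without replacement. It shows that, except with probability $Cn^{-5}$, the subgroup proportions of covariate $j$ in every fold are within $2(\log n/n_0)^{1/2}$ of the $\pi_{jk}$. In that case $|\Lambda(q_I)-\mu_{j,r}(v,u)|\le C\|u\|_2n^{-1/2}\log n$ for every fold. Combining this with (S4) and (S5) proves the lemma. ∎

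*Proof of Theorem 1.* The procedure uses at most $Cn^{5/4}$ moments, counting every $v\in\mathcal V$. With probability at least $1-n^{-2}$, the bound of Lemma S1 holds for all of them. We work on this event and fix $j$.

*A separating direction exists.* Any $L_0$ elements of $\mathcal V$ are linearly independent. Hence, for some $c>0$ and every $w\in\mathcal S_{M_0}$, at most $L_0-1$ of them satisfy $|\langle w,v\rangle|<c\|w\|_2$. The at most $\binom K2$ differences $P_{M_0}(\theta_{jk}-\theta_{jk'})$ have norm at least $\delta/2$. So, for some $v\in\mathcal V$, the numbers $t_k=\langle\theta_{jk},v\rangle$ are separated by at least $c\delta/2$.

*The number of subgroups.* Let $H_k(v)$ be the population Hankel matrix. It is singular for $k>K_j$, and

$$H_{K_j}(v)=W\operatorname{diag}(\pi_{jk})W^\top,\qquad\det H_{K_j}(v)=\prod_k\pi_{jk}\prod_{k<k'}(t_k-t_{k'})^2,$$

where $W=(t_k^h)_{h,k}$ is the Vandermonde matrix. The entries are bounded, so the separating direction has $\lambda_{\min}(H_{K_j}(v))\ge2\tau$ when $\tau$ is small.

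The matrices $\hat H_k(v)$ involve moments of order at most $2K-2$. If the constant in $p^{2K-2}\log n\le cn$ is small, Lemma S1 gives $\|\hat H_k(v)-H_k(v)\|_{\rm op}\le\tau/2$ for all $k$ and $v$. Therefore $\hat K_j=K_j$, which proves (i).

We also have $\lambda_{\min}(H_{K_j}(\hat v))\ge\tau/2$. From now on let $t_k=\langle\theta_{jk},\hat v\rangle$. The determinant formula shows that these numbers are separated by a positive constant.

*The functional moments.* Let $g_r=\sum_k\pi_{jk}t_k^{r-1}\theta_{jk}$, so that $\mu_{j,r}(\hat v,\tilde B_l)=\langle g_r,\tilde B_l\rangle$. The B-splines are nonnegative and sum to one, and $\|\tilde B_l\|_a\le CM^{a+1/2}$. For large $\kappa$, Lemma S1 and (S1) thus give

$$\|\hat g_{r,M}-g_r\|_\infty\le T_{r,M}+CM^{-s}.$$

Let $M_*$ be the least power of two that is at least $\{n/(p^r\log n)\}^{1/(2s+2a+1)}$. Then $M_*\le2n^{1/4}$. For $M\ge M_*$ and large $\kappa$, the right side above is at most $2T_{r,M}$. Since $T_{r,M}$ increases in $M$, it follows that $\hat M\le M_*$ and

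$$\|\hat g_r-g_r\|_\infty\le6T_{r,M_*}\le CM_*^{-s}\le C\xi_n(K_j),\qquad r\le K_j.$$

The middle inequality uses $M_*^{s+1/2}n^{-1/2}\log n\to0$.

*Inversion.* The scalar moments of order at most $2K_j-1$ have error at most $C\xi_n(K_j)$. Write $H=H_{K_j}(\hat v)$. The population version of $\hat H^+$ is $H^+=W\operatorname{diag}(\pi_{jk}t_k)W^\top$. The matrix $H^{-1/2}W\operatorname{diag}(\pi_{jk})^{1/2}$ is orthogonal, so $H^{-1/2}H^+H^{-1/2}$ has eigenvalues $t_k$.

The map $H\mapsto H^{-1/2}$ is Lipschitz on $\{\lambda_{\min}\ge\tau/2\}$. Weyl's inequality therefore gives $|\hat t_k-t_k|\le C\xi_n(K_j)$ after relabeling. When $\xi_n(K_j)$ is small, the separation of the nodes gives the same bound for $|\hat\ell_{kr}-\ell_{kr}|$, where $\ell_{kr}$ are the Lagrange coefficients for the $t_k$. Finally, the interpolation property gives

$$\sum_r\ell_{kr}\sum_{k'}\pi_{jk'}t_{k'}^{r-1}=\pi_{jk}\ge\pi_0,\qquad\sum_r\ell_{kr}g_r=\pi_{jk}\theta_{jk}.$$

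Comparing these identities with (2) proves (ii). ∎

### S2 Proofs of Theorem 2 and Corollary 3

Write $|\zeta|$ for the total variation of a signed measure, and $\mathcal I(f)=\int(f')^2/f$ for Fisher information. We use Proposition 4.1 of Bobkov et al. (2014): for probability densities $f_1,f_2,f_3$ with total variations $b_1,b_2,b_3$,

$$\mathcal I(f_1*f_2*f_3)\le\tfrac12(b_1b_2+b_1b_3+b_2b_3). \tag{S6}$$

The next lemma quantifies the masking caused by unknown memberships. Its random multipliers prevent the masking variable from concentrating near a lattice.

**Lemma S2.** *Fix $A,\sigma>0$. Let $u_j\in[-A,A]$ be finitely many numbers, and put $V=1+\sum_ju_j^2$. Let $\omega_j$ be uniform on $[1,2]$, let $\eta_j$ be uniform signs, and let $\epsilon\sim N(0,\sigma^2)$, all independent. Let $F$ be the density of $\epsilon+\sum_j\eta_j\omega_ju_j$ given $\omega$. Then, with $C$ depending only on $A,\sigma,K$:*

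*(i) $E_\omega\|F'\|_1^2\le C/V$;*

*(ii) for every probability measure $\nu$ and signed measure $\zeta$ on $[-A,A]$, and $1\le m\le2K-1$,*

$$E_\omega\int\frac{(F^{(m)}*\zeta)^2}{F*\nu}\le C|\zeta|^2V^{-m}.$$

*Proof.* (i) The characteristic function of $F$ is $\hat F(t)=e^{-\sigma^2t^2/2}\prod_j\cos(t\omega_ju_j)$. The ratio $E\sin^2(\omega_jx)/\min(x^2,1)$ is continuous and positive for $x\ne0$, with limits $7/3$ at zero and $1/2$ at infinity. It is therefore bounded below. Since $|u_j|\le A$, we obtain

$$E\cos^2(t\omega_ju_j)\le\exp\{-cu_j^2\min(t^2,1)\}.$$

Put $G(t)=\exp\{-\sigma^2t^2-cV\min(t^2,1)\}$. Then $E\hat F(t)^2\le CG(t)$, and this bound persists if one cosine factor is omitted. Differentiate the product, and use $|\omega_ju_j\sin(t\omega_ju_j)|\le4|t|u_j^2$ and Minkowski's inequality. This gives $E\hat F'(t)^2\le Ct^2V^2G(t)$.

By the Cauchy–Schwarz inequality and Plancherel's identity,

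$$\|F'\|_1^2\le\pi V^{1/2}\int\Big(1+\frac{y^2}V\Big)F'(y)^2\,dy=\frac{V^{1/2}}2\int\Big\{t^2\hat F^2+\frac{(\hat F+t\hat F')^2}V\Big\}dt .$$

Since $\int t^{2h}G(t)\,dt\le CV^{-h-1/2}$ for $h=0,1,2$, the expectation of the right side is at most $C/V$.

(ii) Let $R=2K-1$. Divide the indices into $3R$ groups by adding each index in turn to a group whose current sum of $u_j^2$ is smallest. Every final sum is at least $(V-1)/(3R)-A^2$. One plus that sum is therefore at least $cV$.

Split $\epsilon$ into $3R+1$ independent Gaussian variables of variance $\sigma_0^2=\sigma^2/(3R+1)$. Attach one to each group, and combine the groups in triples. This gives

$$F=\varphi*f_1*\dots*f_R,$$

where $\varphi$ is the $N(0,\sigma_0^2)$ density and the $f_h$ depend on disjoint sets of the $\omega_j$. By (i) and (S6), $E_\omega\mathcal I(f_h)\le C/V$.

For positive $b_1,b_2$, the Cauchy–Schwarz inequality gives

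$$\int\frac{(a_1*a_2)^2}{b_1*b_2}\le\int\frac{a_1^2}{b_1}\int\frac{a_2^2}{b_2}.$$

Following the device of Lions and Toscani (1995), place one derivative on each of $f_1,\dots,f_m$. Applying the last inequality repeatedly yields

$$\int\frac{(F^{(m)}*\zeta)^2}{F*\nu}\le\int\frac{(\varphi*\zeta)^2}{\varphi*\nu}\ \prod_{h=1}^m\mathcal I(f_h).$$

By joint convexity of $(x,y)\mapsto x^2/y$, the first factor is at most

$$|\zeta|^2\sup_{|x|,|x'|\le A}\int\frac{\varphi(y-x)^2}{\varphi(y-x')}\,dy=|\zeta|^2e^{4A^2/\sigma_0^2}.$$

The remaining factors are independent, so taking expectations proves (ii). ∎

We need one further elementary fact. Suppose a signed measure $\zeta$ on $[-A,A]$ integrates every polynomial of degree less than $m$ to zero, where $m\ge1$. Its $m$-fold primitive $\zeta_m$ then vanishes outside $[-A,A]$. Integration by parts gives, for smooth $f$,

$$f*\zeta=f^{(m)}*\zeta_m,\qquad|\zeta_m|\le C\int|\zeta(-\infty,x]|\,dx. \tag{S7}$$

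When $\zeta$ is a difference of probability measures, the last integral is their Wasserstein distance $W_1$.

*Proof of Theorem 2.* Set $\alpha=0$, $\rho=C_1/(4K)$, $p_1=\lceil p/2\rceil$, and $u_j=\rho\langle X_j,1\rangle$.

*Common construction.* Each covariate $j>p_1$ has two subgroups of weight $1/2$, with constant coefficient functions $\pm\rho\omega_j$. Given $X$, these covariates and the error together have the density $F$ of Lemma S2, with $V=1+\sum_{j>p_1}u_j^2$. By (A6) and Jensen's inequality,

$$EV^{-m}\le Cp^{-m},\qquad m\le2K. \tag{S8}$$

Each hypothesis below specifies coefficient functions and weights for the covariates $j\le p_1$. The coefficient functions satisfy (A2) and are separated by at least $\rho/2\ge\delta$. All weights are at least $2\pi_0$.

Draw memberships with these weights, independently over subjects and covariates. By Hoeffding's inequality, the resulting parameter lies in $\mathcal F$ except with probability $pKe^{-2\pi_0^2n}=o(1)$. After averaging over memberships, the observations are i.i.d.

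We construct one-observation laws $Q_1,\dots,Q_{N'}$ and a reference law $Q_0$, with $N'\to\infty$, such that

$$nE_\omega\mathrm{KL}(Q_l,Q_0)\le\tfrac14\log N'\quad\text{for every }l. \tag{S9}$$

For some fixed $\omega$, the average of $n\mathrm{KL}(Q_l,Q_0)$ over $l$ obeys the same bound. Fano's inequality then shows that any test of $l$ succeeds with average probability at most $1/4+o(1)$. Consequently, it fails with probability at least $1/2$ at some parameter in $\mathcal F$.

*Hypotheses with constant coefficient functions.* Let $\nu_0,\nu_1$ be probability measures on $[0,2K]$ whose moments agree up to order $m-1$. Under $Q_0$, every covariate $j\le p_1$ has coefficient $\rho t$ with $t\sim\nu_0$. Under $Q_l$, for $l\le N'=p_1$, covariate $l$ uses $\nu_1$ instead.

Given $X$, the other covariates $j\le p_1$ add an independent term, which can only reduce the divergence. Use $\mathrm{KL}\le\chi^2$ and apply (S7) to the laws of $tu_l$. Lemma S2 and (S8) then give

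$$nE_\omega\mathrm{KL}(Q_l,Q_0)\le Cn\,W_1(\nu_0,\nu_1)^2p^{-m}. \tag{S10}$$

*Proof of (ii).* Take $m=2K-2$. Let $\nu_1$ and $\nu_0$ put mass $2^{1-m}\binom mk$ on the even and the odd $k\in\{0,\dots,m\}$, respectively. They have $K$ and $K-1$ atoms. Their moments agree up to order $m-1$, because an $m$-th finite difference annihilates polynomials of lower degree.

If $p^{2K-2}\log n\ge C'n$ with $C'\ge1$, then $\log p_1\ge c\log n$, and (S10) is at most $(C/C')\log n$. Thus (S9) holds for large $C'$. The vector $(K_1,\dots,K_p)$ determines $l$, which proves (ii).

*Proof of (i), first case.* Let $\xi'$ and $\xi''$ be the two terms of $\xi_n(K)$, and suppose that $\xi'\ge\min(1,\xi'')$. Then $p^{2K-1}\ge(n/\log n)^{(2a+1)/(2s+2a+1)}$, so $\log p_1\ge c\log n$.

Let $\nu_0$ be uniform on $\{1,\dots,K\}$. Consider the map from $K$ weights and $K$ atoms to the moments of orders $0,\dots,2K-1$. Its Jacobian at $\nu_0$ is a confluent Vandermonde matrix with rescaled columns, and so is nonsingular. For small $\gamma>0$, the inverse function theorem gives a $K$-atomic $\nu_1$ with the following properties:

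- Its moments up to order $2K-2$ equal those of $\nu_0$.
- Its moment of order $2K-1$ is larger by $\gamma$.
- Its atoms and weights are within $C\gamma$ of those of $\nu_0$, so $W_1(\nu_0,\nu_1)\le C\gamma$.

The polynomial $t^{K-1}\prod_{k=1}^K(t-k)$ vanishes on the support of $\nu_0$, and its integral under $\nu_1$ is $\gamma$. Hence some atom of $\nu_1$ is at distance at least $c\gamma$ from that support.

Choose $\gamma=c_0\min(1,\xi')$. With $m=2K-1$, (S10) is at most $Cc_0^2\log n$, so (S9) holds for small $c_0$. Distinct hypotheses are at least $c\rho\gamma$ apart in $\max_jd_\infty$. Also $\min(1,\xi')\ge\frac12\min\{1,\xi_n(K)\}$. This proves (i) in the first case.

*Proof of (i), second case.* Now $\xi'<\min(1,\xi'')$, so $p^{2K-1}\le n$ and $p^K\le n^{2/3}$. Let $M$ be the least power of two that is at least $\{n/(p^K\log n)\}^{1/(2s+2a+1)}$. Then $\log M\ge c\log n$ and $M^{-s}\ge c\,\xi_n(K)$.

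Fix a smooth function $\psi$ supported in $(0,1)$, with $\|\psi\|_\infty=1$, that is orthogonal to polynomials of degree at most $d$. For $l\le N'=M$, put

$$h_l(t)=c_0M^{-s}\psi(Mt-l+1).$$

These functions have disjoint supports, $\|h_l\|_{C^s}\le Cc_0$, and $P_Mh_l=0$. By (A4), the variable $w=\langle X_1,h_l\rangle$ satisfies

$$Ew^2\le C_2M^{-2a}\|h_l\|_2^2\le Cc_0^2\,p^K\log n/n. \tag{S11}$$

Give covariates $2,\dots,p_1$ zero coefficient functions. Under $Q_l$, covariate 1 has coefficient functions and weights

$$k\rho+(-1)^kh_l,\qquad\pi_k=2^{1-K}\binom{K-1}k,\qquad k=0,\dots,K-1.$$

Under $Q_0$, replace $h_l$ by zero. For small $c_0$, distinct hypotheses are at least $c_0M^{-s}$ apart in $d_\infty$.

By Taylor's formula, the difference between the conditional densities under $Q_l$ and $Q_0$ is

$$-w\sum_k(-1)^k\pi_kF'(y-ku_1)+w^2\sum_k\pi_k\int_0^1(1-x)F''\{y-ku_1-(-1)^kxw\}\,dx .$$

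The signed measure with mass $(-1)^k\pi_k$ at $ku_1$ annihilates polynomials of degree less than $K-1$. By (S7), the difference therefore equals

$$-wF^{(K)}*\zeta+w^2F''*\zeta',$$

where $\zeta,\zeta'$ are supported in a fixed interval, do not depend on $\omega$, and have bounded total variation. Lemma S2, the Cauchy–Schwarz inequality, (S2), (S8) and (S11) now give

$$\begin{aligned}nE_\omega\mathrm{KL}(Q_l,Q_0)&\le CnE(w^2V^{-K}+w^4V^{-2})\\&\le Cn\{p^{-K}Ew^2+p^{-2}(Ew^2)^2\}\\&\le Cc_0^2\log n+Cp^{2K-2}(\log n)^2/n .\end{aligned}$$

The last term tends to zero because $p^{2K-1}\le n$. Thus (S9) holds for small $c_0$, which completes the proof. ∎

If the memberships are revealed, the divergence of the whole sample in the last construction is $nEw^2/(2\sigma^2)$. For fixed $p$ this is at most $Cc_0^2\log n$, so the same lower bound holds with known memberships.

*Proof of Corollary 3.* The lower bound is Theorem 2(i). If $\xi_n(K)$ is below a small constant, Theorem 1 applies to every $j$ and bounds the risk by $C\xi_n(K)+n^{-2}$. Otherwise the trivial bound $1$ suffices. ∎

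### S3 Proofs of Proposition 4 and Corollary 5

*Proof of Proposition 4.* Draw the labels independently and uniformly. Given the data they remain independent. Given $X_i$, the best guess of label $i$ succeeds with probability $\Phi(|\Delta_i|/(2\sigma))$, where $\Delta_i=\langle X_i,\theta_1-\theta_2\rangle$. For $\gamma\ge0$, any rule therefore guesses all labels with $|\Delta_i|\ge\gamma$ with probability at most $(1-e_\gamma)^n$, where

$$e_\gamma=E\big[\Phi(-|\Delta|/(2\sigma))\,\mathbf 1\{|\Delta|\ge\gamma\}\big].$$

A partition determines the labels up to two choices. Both subgroups have size at least $n/3$ with probability at least $1/2$. Taking $\gamma=0$ proves (i).

For (ii), fix $\gamma>0$ with $e_\gamma>0$. The loss (3) is convex, and its first term is strictly convex in the vector of fitted values. Hence all local minimizers share the same fitted values $\hat Y_i$, which are functions of the data.

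Suppose some minimizer satisfies $\max_i\|\hat\beta_i-\beta_i\|_\infty<\gamma/(4C_0)$. Then, for every $i$,

$$\big|\hat Y_i-\hat Y_1+\langle X_1,\beta_1\rangle-\langle X_i,\beta_i\rangle\big|<\gamma/2 .$$

For one of the two possible values of $\beta_1$, the fitted values thus reveal every label with $|\Delta_i|\ge\gamma$. As in (i), there are admissible memberships under which this has probability at most $4(1-e_\gamma)^n$. ∎

*Proof of Corollary 5.* The variables $Y_i-\sum_{j,k}\pi_{jk}\langle X_{ij},\theta_{jk}\rangle$ are independent, have bounded variances, and have average mean $\alpha$. Theorem 1 and (A1) therefore give $\hat\alpha\to\alpha$ in probability. They also show that the fitted means are within $o_P(1)$ of the true means, uniformly over subjects and patterns.

With probability tending to one, $\max_i|\epsilon_i|\le\sigma_n(2\log n)^{1/2}$. For large $n$, this is below $\Delta_0/2$ by a fixed amount. The true pattern is then the unique best fit for every subject, and the sup-norm bound follows from Theorem 1. ∎

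### S4 Designs Satisfying the Conditions

Let $\{e_l\}$ be an orthonormal basis with $e_l\in\operatorname{range}\Pi_{m(l)}$. For $a>1/2$, let

$$X_j=Z_j+\sum_l2^{-am(l)}U_{jl}e_l,$$

where the $U_{jl}$ are independent and uniform on $[-1,1]$. The process $Z=(Z_1,\dots,Z_p)$ is independent of them, has log-concave finite-dimensional distributions, and satisfies (A1) and the first inequality of (A4). Its components may be dependent. One may take $Z=0$, or, for fixed $p$, any deterministic curves of finite $\|\cdot\|_a$-norm.

Condition (A1) and the first inequality of (A4) are immediate. The second inequality of (A4) follows from Carbery and Wright (2001): under any log-concave law in any dimension, polynomials of degree $r$ satisfy $\|q\|_{L^4}\le C^r\|q\|_{L^2}$.

For the third inequality, let $u\in\mathcal S_M$. Condition on everything except the $U_{jl}$ with $e_l\in\mathcal S_M$, and write $q(X)=\sum_{|\mathbf k|\le r}c_{\mathbf k}U^{\mathbf k}$ in multi-index notation. Bessel's inequality for products of Legendre polynomials of total degree $r$ bounds the conditional second moment below by $c\sum_{|\mathbf k|=r}c_{\mathbf k}^2$. With $w_l=2^{am(l)}\langle u,e_l\rangle$, we also have

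$$|\partial_{j,u}^rq|=r!\Big|\sum_{|\mathbf k|=r}c_{\mathbf k}w^{\mathbf k}\Big|\le r!\,\|u\|_a^r\Big(\sum_{|\mathbf k|=r}c_{\mathbf k}^2\Big)^{1/2}.$$

The coefficients of degree $r$ do not depend on the conditioning, so the inequality follows.

Given $Z$, the variables $\langle X_j,1\rangle^2$ are independent, bounded, and have means at least $1/3$. For $p\ge2$, Hoeffding's inequality shows that their sum over $j>\lceil p/2\rceil$ exceeds $cp$ except with probability $e^{-cp}$. This gives (A6). The same argument applies to any design with independent blocks of bounded size, since (A4) implies $E\langle X_j,1\rangle^2\ge C_2^{-2}$.
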